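\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=25truemm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Aut}{\mathrm{Aut}}
\renewcommand{\thesubsection}{\arabic{subsection}}

\title{Social learning with complex contagion in communities joined by long ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent When imitation combines payoff bias with complex contagion, a well-mixed population under weak selection is bistable if the contagion is conformist ($\gamma>1$), and it maintains both strategies if the contagion is anti-conformist ($\gamma<1$). We prove that the same dichotomy governs the exact stochastic process on a broad class of sparse networks, for every positive $\gamma\neq1$. The networks consist of many copies of a finite community, joined by random long ties. We assume a symmetry condition, which holds for any connected community if each member with long ties has at least three, of equal weight. Random regular graphs of every degree at least three are included. Selection must be weaker than a positive constant that depends on the community and on $\gamma$, but not on population size. For $\gamma>1$, even a strictly superior strategy needs a critical mass: below a positive fraction of the population, however its adopters are placed, it disappears in logarithmic time with high probability, and its fixation probability is exponentially small. For $\gamma<1$, either strategy can invade and the two coexist for an exponentially long time. We also show that for $\gamma>1$ and sufficiently weak selection, any positive share of random encounters reduces the mean fixation probability of a single mutant to $O(1/N)$ on every network of size $N$.
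\end{abstract}

\section*{Introduction}

People adopt a behavior partly because it pays and partly because many of their contacts already display it. Chiba-Okabe and Plotkin \cite{CP} combined these two motives in one model of social learning, with a parameter $\gamma$ that measures the complexity of contagion. In a large, well-mixed population they found that complexity overturns the predictions of the replicator equation. Under weak selection, conformity ($\gamma>1$) protects whichever strategy is common, whereas anti-conformity ($\gamma<1$) protects whichever is rare. They left structured populations open.

Structure could well undo these conclusions. A strategy that is rare overall can be common in one neighborhood, where conformity works in its favor, and it might then advance one community at a time. This possibility is central to the literature on contagion in networks \cite{Morris,CM,MS} and to the debate over whether long ties help or hinder it \cite{CM,EMRS}. Indeed, on a ring an arbitrarily small payoff advantage overcomes any degree of conformity.

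For simple contagion, selection on networks is understood through the genealogy of imitation events \cite{Allen}. Under complex contagion an adopted strategy has no single parent, and most studies rely on mean-field, diffusion or closure approximations \cite{Moretti,KD,Sheng}. The closest rigorous results that we know concern neutral types. In that case the process is called the $q$-voter model, and it has been analyzed on lattices for $\gamma$ close to one by Agarwal, Simper and Durrett \cite{ASD} and by Cox and Perkins \cite{CoxP}. A synchronous version of the case $\gamma=2$ has been analyzed on regular expanders of large degree \cite{CER}, and general monotone rules in well-mixed populations \cite{Mossel}.

Here we determine the fate of a rare strategy in populations made of identical communities joined by random long ties, under a symmetry condition on those ties. The communities may be large, clustered and heterogeneous inside, and the long ties may be few and weak. We take neither $\gamma$ close to one nor degrees large. For any game, provided that selection is below a constant independent of population size, both monomorphic states resist invasion when $\gamma>1$ and both can be invaded when $\gamma<1$. We also show that fleeting long ties, in the form of random encounters, block invasion by a randomly placed, weakly advantageous mutant on every network when $\gamma>1$.

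The results for $\gamma>1$ rest on one observation. Conformist imitation can be constructed so that two disjoint sets of adopters, evolving separately under the same random events, remain disjoint forever. This property takes the place of a genealogy.

\section*{Model}

Each of $N$ individuals uses strategy $X$ or $Y$. An individual gives its ties positive weights that sum to one, and it revises its strategy at rate one. Let $y$ be the total weight that it gives to neighbors of type $X$. At a revision it switches with probability
\begin{equation}\label{eq:rule}
\rho^{Y\to X}=\frac{y^{\gamma}}{1+e^{-sD(y)}},\qquad\qquad
\rho^{X\to Y}=\frac{(1-y)^{\gamma}}{1+e^{sD(y)}} .
\end{equation}
Here $\gamma>0$, $s\geq0$ is the strength of selection, and $D(y)$ is the payoff advantage of $X$. This is the rule of \cite{CP}, averaged over the random threshold, with neighbors in place of a random sample. We allow any bounded function $D$, so the game need not be linear, and we write $\|D\|=\sup|D|$. Let $\eta_t^A$ be the set of type-$X$ individuals at time $t$ when the initial set is $A$.

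A \emph{community} is a connected graph on $m\geq1$ members, together with $\ell\geq3$ \emph{stubs} (half-ties) attached to some of its members. Each member has fixed weights on its edges and stubs. A \emph{symmetry} is a permutation of the members and of the stubs that preserves edges, attachments and weights. Two stubs are in the same \emph{class} if a symmetry maps one to the other. We form a \emph{random community network} from an even number $N/m$ of copies of the community, by pairing the stubs of each class uniformly at random into long ties. We assume:
\begin{equation}\tag{S}
\text{for any two distinct stubs $e,e'$ of the community, some symmetry fixes $e$ and moves $e'$.}
\end{equation}
If each member weights its ties equally, (S) holds in each of these cases.
\begin{itemize}
\item The community is any connected graph, and each member has either no stubs or at least three. (Exchange $e'$ with another stub of the same member.)
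\item The community is one individual. This gives the random $\ell$-regular graph. It is simple with probability bounded away from zero \cite{Wormald}, so our high-probability statements also hold for the uniform simple graph.
\item The community is a clique of size $m\geq3$, with one stub per member.
\item The community is a ring lattice or a torus of odd side length, with one stub per member. (Reflect through the member that holds $e$.)
\end{itemize}

\section*{Results}

\subsection{Bistability and coexistence on sparse networks}

Our main result is symmetric in the two strategies. Limits are taken as $N\to\infty$, and ``with high probability'' means with probability tending to one.

\begin{theorem}\label{thm:main}
Fix a community satisfying \textup{(S)} and a positive $\gamma\neq1$. There are positive constants $s_0,\varepsilon,\theta,C$, depending only on these, such that the following holds whenever $s\|D\|\leq s_0$.
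\begin{enumerate}
\item[(a)] Let $\gamma>1$. With high probability the network has this property: from every initial set $A$ with $|A|\leq\varepsilon N$, strategy $X$ is extinct by time $C\log N$ with probability $1-o(1)$, and its fixation probability is at most $e^{-\theta N}$.
\item[(b)] Let $\gamma<1$ and $a_N\to\infty$. With high probability the network has this property: from every initial state with at least $a_N$ individuals of each type, with probability $1-o(1)$ both types number at least $\varepsilon N$ throughout the time interval $[C\log N,e^{\theta N}]$. Starting from a single mutant, the probability of the same event, averaged over the network, is bounded away from zero.
\end{enumerate}
The terms $o(1)$ are uniform in the initial state.
\end{theorem}

The initial adopters in (a) may be chosen with full knowledge of the network. In particular, seeding whole communities does not remove the need for a critical mass.

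\subsection{The fate of a rare strategy}

Locally, a random community network resembles the \emph{infinite network} obtained by repeatedly attaching a fresh community to every free stub, through a stub of the same class. The core of the proof is an estimate for neutral contagion on this network that is uniform over all finite sets.

\begin{theorem}\label{thm:tree}
Assume \textup{(S)}, $s=0$ and $\gamma\neq1$. There is a positive integer $T$ such that every finite set $A$ in the infinite network satisfies
\[
\E|\eta^A_T|\leq |A|/4\quad\text{if }\gamma>1,\qquad\qquad \E|\eta^A_T|\geq 4|A|\quad\text{if }\gamma<1 .
\]
\end{theorem}

In general the instantaneous drift of $|\eta_t|$ has no definite sign. For $\gamma>1$ it is positive, for example, when all but one member of a large clique use $X$.

To prove the theorem we trace an individual's type backward in time as a random Boolean function of earlier states, as in pathwise duality \cite{Gray,SS}. For $\gamma>1$ this function can be made monotone and self-dual, as it is for deterministic majority dynamics \cite{MNT}. Any two initial sets that would convert the individual must then intersect. We show that almost all such copies of a given finite set meet one bounded region, in the spirit of the Erd\H{o}s--Ko--Rado theorem and its junta versions \cite{EKR,DF}. Eventually a conformist update removes the influence of that region. For $\gamma<1$ the function can be made a parity, and the same geometry gives growth.

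\subsection{Cooperation and long ties}

In the Donation game with cost $c$, cooperators have $D=-c$ whatever the benefit. Theorem~\ref{thm:main} applies when $sc\leq s_0$. A cooperative population then resists defectors if $\gamma>1$, and cooperators can invade a population of defectors if $\gamma<1$ (Table~\ref{tab}).

Both complexity and long ties are needed. Suppose that $D$ is constant. If $\gamma=1$, on a regular network with equal weights, $|\eta_t|$ steps up or down with odds $e^{sD}$. On a ring, for any $\gamma$, the descendants of one mutant form an interval whose length steps with the same odds, except at lengths $1$ and $N-1$. In both cases a mutant can invade exactly when $sD>0$. A ring with one random long tie added per individual is contiguous to the random $3$-regular graph \cite{Wormald}. So for $\gamma>1$ and small $sD>0$, adding these ties takes the fixation probability from a positive constant to at most $e^{-\theta N}$.

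\begin{table}[!ht]
\centering
\begin{tabular}{cccc}
\toprule
Network & Complexity & Rare cooperators & Rare defectors\\
\midrule
Random community network with (S) & $\gamma>1$ & die out & die out\\
Random community network with (S) & $\gamma<1$ & can invade & can invade\\
Connected, regular, equal weights & $\gamma=1$ & die out & can invade\\
Ring & any $\gamma$ & die out & can invade\\
\bottomrule
\end{tabular}
\caption{\small\textbf{The Donation game with $0<sc\leq s_0$.} A type can invade if one mutant reaches a positive fraction of the population with probability bounded away from zero.}
\label{tab}
\end{table}

\subsection{Random encounters on an arbitrary network}

When long ties are fleeting, no assumption on the network is needed. Let $W$ be any $N\times N$ stochastic matrix. A revising individual $x$ samples $n$ partners independently. Each is drawn uniformly from the population with probability $p$, and from $W(x,\cdot)$ otherwise. The individual then applies Eq.~\ref{eq:rule}, with $y$ the frequency of $X$ in the sample. The case $p=1$ is the well-mixed process of \cite{CP}.

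\begin{theorem}\label{thm:enc}
Let $\gamma>1$, $n\geq2$, $0<p\leq1$, and $\kappa=\frac12p^n\left(1-(1-1/n)^{\gamma-1}\right)$. If $s\|D\|\leq\kappa/4$ then, for every $N$ and every $W$, a single mutant at a uniformly random location fixes with probability at most $512n^2/(\kappa N)$.
\end{theorem}

\subsection{Games with more than two strategies}

With $k$ strategies, the rule of \cite{CP} switches to strategy $j$ with probability $y_j^\gamma$ times a payoff factor, which lies between $(1-\delta)/k$ and $(1+\delta)/k$ when $s$ is small. For $\gamma>1$ we have $\sum_jy_j^\gamma\leq(\sum_jy_j)^\gamma$. The set of individuals not using a given resident strategy is therefore dominated by the monotone two-type process with rates $(1+\delta)y^\gamma/k$ and $(1-\delta)(1-y)^\gamma/k$. Up to a change of time scale, this is Eq.~\ref{eq:rule} with $e^{sD}=(1+\delta)/(1-\delta)$. Thus under sufficiently weak selection, Theorem~\ref{thm:main}(a) protects every monomorphic state of a game such as Rock-Paper-Scissors against all other strategies together.

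\section*{Discussion}

The bistability and coexistence found in \cite{CP} do not depend on random mixing or on large neighborhoods. On the networks studied here, the boundary between them in the limit of weak selection remains exactly at $\gamma=1$. Communities may shelter a new behavior for a long time, but under conformity they cannot carry a sufficiently small advantage across the population.

Some restriction on selection is necessary. With bounded degrees and weights bounded below, a large constant $sD$ makes the total rate of adopting $X$ exceed the total rate of abandoning it by a fixed factor, and then $X$ can invade. Our proof gives no useful value for $s_0$ in Theorem~\ref{thm:main}, and it does not locate the critical mass. It also uses identical communities and condition (S). Networks with independent random degrees remain to be treated, as does the question of whether every positive advantage overcomes conformity on the infinite square lattice.

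\section*{Methods}
\setcounter{subsection}{0}

We identify a state with its set of type-$X$ individuals and with the indicator function of that set. We write $\Delta$ for the largest number of ties of an individual.

\subsection{Neutral updates as gates}\label{sec:gates}

When $s=0$, an individual flips at rate $u^\gamma/2$, where $u$ is the weight of its neighbors of the opposite type. We generate this process by \emph{gates}, applied at independent Poisson times. A gate at $x$ replaces $\eta(x)$ by a function of the types of $x$ and its neighbors.

\paragraph{Conformity.} Let $\gamma>1$. At rate $1/2$, individual $x$ picks a neighbor $x'$ according to its weights, and a uniform number $U\in(0,1)$. It adopts the type of $x'$ if the total weight of that type, raised to the power $\gamma-1$, is at least $U$. The flip rate is $\frac12u\cdot u^{\gamma-1}$, as required. The new value of $\eta(x)$ is $g_0\vee(\eta(x')\wedge g_1)$, where
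\[
g_0=\eta(x)\wedge\mathbf 1\{(1-y)^{\gamma-1}<U\},\qquad g_1=\eta(x)\vee\mathbf 1\{y^{\gamma-1}\geq U\}.
\]
So each gate is monotone. It is also \emph{self-dual}, meaning that it commutes with exchanging the two types. Both properties pass to compositions. If all initial states use the same gates, it follows that
\begin{equation}\label{eq:disjoint}
A\cap B=\emptyset\quad\Longrightarrow\quad \eta_t^B\subseteq\eta_t^{A^c}=(\eta_t^A)^c .
\end{equation}
Two kinds of gate occur at positive rates. Small $U$ gives a \emph{copy gate}, in which $x$ takes the type of $x'$. A value of $U$ near one gives the \emph{unanimity gate}, in which $x$ flips exactly when all its neighbors disagree with it.

\paragraph{Anti-conformity.} For $\gamma<1$ we use a cancellative representation \cite{Griffeath}, as do Cox and Perkins \cite{CoxP}. There is $c_\gamma>0$ with
\[
\frac{u^\gamma}{2}=c_\gamma\int_0^\infty\frac{1-e^{-tu}}{2}\,t^{-1-\gamma}\,dt .
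\]
Form a random set $S_t$ by including each neighbor independently, a neighbor of weight $w$ with probability $(1-e^{-tw})/2$. Then $S_t$ contains an odd number of disagreeing neighbors with probability $(1-e^{-tu})/2$. The process is therefore generated by the gates
\[
\eta(x)\ \leftarrow\ \eta(x)+\sum_{x'\in S}\big(\eta(x')+\eta(x)\big)\pmod 2,
\]
where each nonempty set $S$ of neighbors has rate $c_\gamma\int_0^\infty\Prob(S_t=S)\,t^{-1-\gamma}dt$. These rates are positive and finite. The gates are linear modulo two, and $|S|=1$ gives the copy gates.

\subsection{Geometry of the infinite network}

The communities of the infinite network are the vertices of an $\ell$-regular tree $\T$. We measure distances in $\T$, locate each individual at its community, and identify a set of vertices with the individuals located there. The \emph{cone} at $v$ with root $w\neq v$ consists of $w$ and all vertices beyond it as seen from $v$. Its \emph{depth} is the distance from $v$ to $w$. A \emph{branch} is a cone of depth one.

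Let $\Aut$ be the group of automorphisms of the weighted network that map communities to communities. It is transitive on $\T$, and the stabilizer $K_v$ of a vertex is compact and open. For adjacent $v,w$, the index of $K_v\cap K_w$ in either stabilizer is the size of the class of the stubs joining them. So we can choose a right Haar measure $dg$ under which every $K_v$, and hence every set $\{g:gv=z\}$, has mass one.

Any symmetry of a community extends to an automorphism that fixes pointwise the branches at the stubs it fixes. By (S), a path starting at $v$ can thus be diverted at each of its interior vertices. A vertex $w$ at distance $j$ from $v$ has at least $2^{j-1}$ images under $K_v$, and so
\begin{equation}\label{eq:orbit}
\Prob(hw=w')\leq2^{1-j}\qquad\text{for every $w'$, when $h$ is uniform in $K_v$.}
\end{equation}

\begin{lemma}\label{lem:thin}
For all $d\geq1$ and $\delta>0$ there is $L=L(d,\delta)$ with the following property. Let $A$ be a finite set of individuals. For all vertices $v$, with at most $\delta|A|$ exceptions, some two cones of depth $d$ at $v$ together contain all but at most $L$ points of $A$.
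\end{lemma}

\begin{proof}
Let $b$ be the number of vertices in a ball of radius $d$, and $M=\lceil b/\delta\rceil$. Call a cone heavy if it contains at least $M$ points of $A$, and call a vertex a junction if it has at least three heavy branches.

Suppose there are $J\geq1$ junctions. In the subtree that they span every other vertex has degree at least two, so the degrees of the junctions sum to at most $2(J-1)$. Hence more than $J$ of the heavy branches at junctions contain no junction. These branches are pairwise disjoint, so $J\leq|A|/M$.

At most $\delta|A|$ vertices lie within distance $d$ of a junction. Any other vertex has at most two heavy cones of depth $d$, because the median of the roots of three such cones would be a junction. We may take $L=b(M+m)$.
\end{proof}

For a Boolean function $f$ of the state and a finite set $A$, define
\[
\langle f,A\rangle=\int_{\Aut}f(gA)\,dg .
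\]
Fix an individual $o$ and an integer $T$. For $j=0,\dots,T$, the gates in the time interval $[T-j,T]$ determine a function $f_j$ with $\eta_T(o)=f_j(\eta_{T-j})$. Almost surely it has finitely many inputs. Set
\begin{equation}\label{eq:mart}
M_j=\tilde\E\,\langle f_j,\tilde\eta^A_{T-j}\rangle ,
\end{equation}
where the expectation is over an independent copy $\tilde\eta$ of the process. Since $\eta_t^{gA}$ has the law of $g\eta_t^A$, the variable $M_j$ is the conditional expectation of $\langle f_T,A\rangle$ given the gates in $[T-j,T]$. Thus $(M_j)$ is a nonnegative martingale. By the normalization of $dg$,
\begin{equation}\label{eq:sum}
\E|\eta_T^A|=\sum_o M_0,
\end{equation}
where $o$ ranges over the $m$ members of one community.

Reading backward in time, each gate is substituted into the current function. A gate in which $x$ copies $x'$ \emph{moves} the input at $x$ to $x'$. We will use the fact that in a finite connected graph, a set of tokens can be carried to any other set of the same size by moving one token at a time to an empty neighbor. To see this, join an occupied non-target to an empty target by a path, shift the tokens on that path along it, and repeat.

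\subsection{Proof of Theorem~\ref{thm:tree} for $\gamma>1$}

Let $f$ be monotone and self-dual, with finitely many inputs. Call a set \emph{winning} if $f$ equals one on it, and \emph{losing} otherwise. Exactly one of a set and its complement wins. Hence any two winning sets intersect, and a set containing no input loses.

Orient each edge of $\T$ toward its winning side. A path that follows the arrows always has an input ahead of it, so it must end. Its last vertex is a \emph{center} of $f$: a vertex all of whose branches lose. We call $f$ \emph{$r$-hollow} if it has a center $z$ and depends on no individual at distance less than $r$ from $z$.

\begin{lemma}\label{lem:ekr}
There is $C_0$ such that $\langle f,A\rangle\leq C_0|A|$ for all such $f$ and all finite $A$. For every $\delta>0$ there is $r$ such that $\langle f,A\rangle\leq\delta|A|$ for all $r$-hollow $f$ and all finite $A$.
\end{lemma}

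\begin{proof}
Let $f$ be $r$-hollow with center $z$, allowing $r=0$. We have $\langle f,A\rangle=\sum_v\pi_v$, where $\pi_v$ is the probability that $gA$ wins when $g$ is uniform subject to $gv=z$. Let $A_v$ consist of the points of $A$ at distance at least $r$ from $v$. Then $gA$ wins exactly when $gA_v$ does. Take two independent choices of $g$. Since winning sets intersect,
\begin{equation}\label{eq:square}
\pi_v^2\leq\Prob(A_v\cap hA_v\neq\emptyset),\qquad h\text{ uniform in }K_v .
\end{equation}

Let the \emph{hull} be the smallest subtree of $\T$ containing $A$. Outside the hull $\pi_v=0$, because $A$ lies in one branch at $v$. Let $Q$ be the set of vertices that meet $A$ or have degree at least three in the hull. All leaves of the hull meet $A$, so $|Q|\leq2|A|$. The hull is made of $|Q|-1$ unbranched paths between vertices of $Q$. For each $j\geq0$ it therefore has at most $4|A|$ vertices at distance $j$ from $Q$.

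If $v$ is such a vertex and $j\geq1$, then $A$ lies in two cones of depth $j$ at $v$. The event in Eq.~\ref{eq:square} requires $h$ to map one of their roots to one of their roots, so $\pi_v^2\leq2^{3-j}$ by Eq.~\ref{eq:orbit}. This bound is trivial for $j=0$. Summing over $j$ proves the first claim.

For the second claim, choose $J$ so that distances $j\geq J$ contribute at most $\delta|A|/4$. At most $4J|A|$ vertices remain. Apply Lemma~\ref{lem:thin} at two depths $d$ and $d'$, with $L=L(d,\delta/4)$ and $L'=L(d',\delta/4)$. The exceptional vertices contribute at most $\delta|A|/2$.

Let $v$ be exceptional for neither depth. Using the two cones of depth $d'$, each $a\in A_v$ satisfies
\[
\Prob(ha\in A)\leq2^{2-d'}+L'\,2^{1-r},
\]
and the same bound holds for $h^{-1}$. Now use the two cones of depth $d$. If $A_v$ meets $hA_v$, then either $h$ maps one of these cones to one of these cones, or one of the at most $L$ points $a\in A_v$ outside them has $ha\in A$ or $h^{-1}a\in A$. Hence
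\[
\pi_v^2\leq2^{3-d}+2L\left(2^{2-d'}+L'\,2^{1-r}\right).
\]
Choosing $d$, then $d'$, then $r$ large makes $\pi_v\leq\delta/(16J)$. These vertices then contribute at most $\delta|A|/4$.
\end{proof}

\begin{lemma}\label{lem:hollow}
For every $r\geq1$ there is $p_r>0$ such that, conditionally on the gates in $[T-j,T]$ for any $j<T$, the function $f_{j+1}$ is $r$-hollow with probability at least $p_r$.
\end{lemma}

\begin{proof}
Let $z$ be a center of $f_j$. Fix $d_0$ so that there are more than $\Delta$ cones of depth $d_0$ at $z$. Let $R=r+d_0$, and let $B$ be the connected set of individuals within distance $R$ of $z$. Choose a member $x$ of $z$ that has a stub; it has at least two neighbors. Consider the following gates, listed backward in time.
\begin{enumerate}
\item Move all inputs in $B$ to $x$ along a spanning tree of $B$, merging them.
\item Apply the unanimity gate at $x$. This creates inputs at $x$ and at its neighbors.
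\item Move these inputs within $B$, without collisions, to individuals at distance $R$ from $z$ that lie in distinct cones of depth $d_0$.
\end{enumerate}
The resulting function is $f'(\eta)=f_j(\xi)$. Here $\xi=\eta$ outside $B$, and throughout $B$ the state $\xi$ equals the output of the unanimity gate on the moved inputs. That output is zero whenever at most one of those inputs is one.

If $\eta$ is a cone of depth $d_0$ at $z$, it follows that $\xi=\eta\setminus B$. This set lies in a branch at $z$, and so every such cone loses for $f'$. A center of $f'$ cannot lie in one of these cones, since the complement of the cone would then lie in a branch at that center and lose as well. So it lies within distance $d_0$ of $z$. As $f'$ has no input at distance less than $R$ from $z$, it is $r$-hollow.

With probability at least some $p_r>0$, the gates acting within distance $R+1$ of $z$ during the next unit of backward time are exactly those listed, in that order. All other gates neither read nor change $B$, so they commute with the listed ones. They also map each cone of depth $d_0$ at $z$ to itself. The two properties of $f'$ used above therefore hold for $f_{j+1}$.
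\end{proof}

Since $M_T=\langle f_T,A\rangle$, Lemma~\ref{lem:ekr} and Eq.~\ref{eq:sum} give $\E|\eta_t^A|\leq mC_0|A|$ for every integer $t\geq0$. Given $\delta$, take $r$ from Lemma~\ref{lem:ekr}. Stop the martingale at the first $j$ for which $f_j$ is $r$-hollow, or at $T$ if there is none. In the first case $M_j\leq\delta\,mC_0|A|$ by Eq.~\ref{eq:mart}. The second case has probability at most $(1-p_r)^T$. Thus
\[
\E|\eta_T^A|\leq mC_0\left(\delta m+(1-p_r)^T\right)|A| .
\]
Taking $\delta$ small and then $T$ large completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:tree} for $\gamma<1$}

Now $f_j(\eta)$ is the parity of $|\eta\cap Z_j|$ for a finite set $Z_j$ of \emph{particles}. This set is nonempty, because the all-$X$ state is fixed. A gate at $x$ changes it only if there is a particle at $x$. A copy gate can move that particle to an empty neighbor, and a gate with $|S|=2$ can add particles at two empty neighbors.

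Choose $d_1$ with $2^{2-d_1}\leq1/(4m)$. Let $L=L(d_1,1/(2m))$, and choose $d_2\geq d_1$ with $L\,2^{1-d_2}\leq1/(4m)$. Call a particle a \emph{tip} if all other particles lie in one cone of depth $d_2$ at its community. Call $Z_j$ \emph{$k$-rich} if it has at least $k$ tips in each of the (at most $m$) orbits of $\Aut$ on individuals.

\begin{lemma}\label{lem:rich}
If $Z_j$ is $k$-rich then $\langle f_j,A\rangle\geq k|A|/(4m)$ for all finite $A$. For every $k$ there is $p'_k>0$ such that, conditionally on the gates in $[T-j,T]$ for any $j<T$, the set $Z_{j+1}$ is $k$-rich with probability at least $p'_k$.
\end{lemma}

\begin{proof}
At least half of the points $a\in A$ lie in communities that are not exceptional in Lemma~\ref{lem:thin}. Take such a point and a tip $x$ in its orbit. Let $g$ be uniform among automorphisms mapping the community of $a$ to that of $x$. Then $ga=x$ with probability at least $1/m$. By Eq.~\ref{eq:orbit}, the set $gA$ meets the cone holding the other particles with probability at most $2^{2-d_1}+L\,2^{1-d_2}\leq1/(2m)$. So the set of $g$ with $ga=x$ and $gA\cap Z_j=\{x\}$ has mass at least $1/(2m)$. These sets are disjoint for distinct pairs $(a,x)$, and $f_j(gA)=1$ on them. This proves the first claim.

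For the second, take a leaf $v$ of the hull of $Z_j$ and a branch at $v$ with no particles. Move into that branch a particle of $v$ that is nearest, within the community, to the tie leading there. By moving particles apart and adding pairs, we can create any odd number of particles in the branch, and then carry them to any set of that size in the branch. Place them in distinct cones of one common depth at $v$, each at distance $d_2$ beyond the root of its cone, with at least $k$ in every orbit. Each of them is then a tip.

This takes a bounded number of gates, all within a bounded distance $R$ of $v$. With probability at least some $p'_k>0$, they are exactly the gates acting within distance $R+1$ of $v$ during the next unit of backward time. The other gates commute with them and put no particle in the branch.
\end{proof}

Applying the lemma at the last step of the martingale gives $\E|\eta_t^A|\geq p'_1|A|/4$ for every integer $t\geq1$, and this also holds for $t=0$. Now stop the martingale at the first $j$ for which $Z_j$ is $k$-rich, or at $T$ if there is none. Eqs.~\ref{eq:mart} and~\ref{eq:sum} give
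\[
\E|\eta_T^A|\geq\frac{k\,p'_1}{16}\left(1-(1-p'_k)^T\right)|A| .
\]
Taking $k$ large and then $T$ large completes the proof. \qed

\subsection{Finite networks: proof of Theorem~\ref{thm:main}}

Fix $T$ from Theorem~\ref{thm:tree}, and call a period of length $T$ a \emph{round}. Write $\psi_t(A)=\E|\eta_t^A|$. Below, $C$ and $\theta$ denote positive constants that may change from line to line.

\paragraph{Estimates over one round.} Couple two initial states using the same revision times and random numbers. A discrepancy can spread only along a chain of neighbors who revise in succession. The expected number of $j$-step chains from a given individual within a round is at most $(\Delta T)^j/j!$. Changing one individual therefore changes $\psi_t$ by at most $\Lambda=e^{\Delta T}$ for $t\leq T$, and in particular $\psi_t(A)\leq\Lambda|A|$.

Let $\eta'$ be a second process started from $A$, with flip rates $\lambda'_x$ in place of $\lambda_x$. Dynkin's formula for $\psi_{T-t}(\eta'_t)$ gives
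\[
\big|\E|\eta'_T|-\psi_T(A)\big|\leq\Lambda\,\E\int_0^T\sum_x|\lambda'_x(\eta'_t)-\lambda_x(\eta'_t)|\,dt .
\]
This has two consequences, on finite and infinite networks alike.
\begin{enumerate}
\item[(i)] Setting $s=0$ changes $\psi_T(A)$ by at most $Cs\|D\|\,|A|$, since at most $(\Delta+1)|\eta'_t|$ individuals can flip. Choose $s_0\leq1$ so that this is at most $|A|/20$.
\item[(ii)] Forbidding adoption of $X$ by individuals more than $R$ long ties away from $A$ changes $\psi_T(A)$ by at most $\Lambda|A|\sum_{j>R}(\Delta T)^j/j!$. Choose $R$ so that this is at most $|A|/20$.
\end{enumerate}

The martingale $\psi_{T-t}(\eta_t)$ has jumps of size at most $\Lambda$, at rate at most $\min\{N,(\Delta+1)|\eta_t|\}$. A martingale with jumps bounded by $\Lambda$ and predictable quadratic variation bounded by $V$ deviates by $a$ with probability at most $2\exp(-a^2/(2V+2\Lambda a))$ \cite{vdG}. Hence, for each fixed $\delta>0$ and a suitable $\theta$ depending on it,
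\begin{equation}\label{eq:conc}
\mathrm{Var}\,|\eta_T^A|\leq C|A|,\qquad\qquad\Prob\left(\big||\eta_T^A|-\psi_T(A)\big|>\delta N\right)\leq2e^{-\theta N}.
\end{equation}

\paragraph{Small sets are nearly forests.} Let $H$ be the $\ell$-regular multigraph of long ties on the $N'=N/m$ communities. Any $j\leq N'/4$ prescribed pairs of stubs are all matched with probability at most $(2/N')^j$. So the expected number of cycles of any fixed length, including loops and double edges, is bounded.

For $0<\delta<1$ and small $u/N'$, put $j=\lfloor(1+\delta)u\rfloor+1$. The probability that some $u$ communities span at least $j$ ties is at most
\[
\binom{N'}{u}\binom{(\ell u)^2}{j}\left(\frac2{N'}\right)^j\leq\left(C(u/N')^\delta\right)^u .
\]
For small $\varepsilon_\delta>0$, the sum over $1\leq u\leq\varepsilon_\delta N$ tends to zero. We may thus assume that every set of $u\leq\varepsilon_\delta N$ communities spans at most $(1+\delta)u$ ties, for a value $\delta<1/2$ chosen below.

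Let $|A|\leq\varepsilon_1N$, and let $\mathcal U$ be the set of communities within distance $R$ of $A$. Then $|\mathcal U|\leq C|A|\leq\varepsilon_\delta N$ if $\varepsilon_1$ is small. A component of the induced graph on $\mathcal U$ that contains a cycle has either at least $1/\delta$ vertices or a cycle of length at most $1/\delta$. Let $K$ count all such short cycles of $H$. Applying the bound on ties to the union of the components with cycles, we find at most $2\delta|\mathcal U|+K$ ties whose removal leaves a forest.

Delete from $A$ all points within distance $R$ of an end of these ties, and call the remainder $A'$. For small $\delta$,
\[
(\Lambda+4)\,|A\setminus A'|\leq|A|/20+\Omega,\qquad\text{where }\Omega=CK\text{ has bounded mean.}
\]
The communities within distance $R$ of $A'$ induce a forest. Embed it in the infinite network, with its components far apart. The neutral process started from $A'$ and restricted as in (ii) has the same law in the two networks. We now combine (i), the cost $\Lambda|A\setminus A'|$ of the deletion, two uses of (ii), and Theorem~\ref{thm:tree}. For all $|A|\leq\varepsilon_1N$ this gives
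\begin{equation}\label{eq:drift}
\psi_T(A)\leq|A|/2+\Omega\quad(\gamma>1),\qquad\qquad\psi_T(A)\geq3|A|-\Omega\quad(\gamma<1).
\end{equation}

Since $\ell/2>1+\delta$, every component of $H$ has more than $\varepsilon_\delta N$ vertices. A smaller nonempty set of adopters thus has a tie to a non-adopter, and both ends of this tie flip at rates bounded below. So for $1\leq|A|\leq M\leq\varepsilon_\delta N$, each of the events $|\eta_T^A|=0$ and $|\eta_T^A|\geq M$ has probability at least some $q_M>0$ that does not depend on $N$.

\paragraph{Part (a).} Take $\varepsilon=\varepsilon_1<1$. Let the integer $\omega\to\infty$ so slowly that $\omega\leq\log N$ and $q:=q_{\omega^2}\geq(\log N)^{-1/2}$. With high probability $\Omega\leq\omega$. Say that the process \emph{escapes} when it first exceeds $\varepsilon N$ at the end of a round. By Eqs.~\ref{eq:conc} and~\ref{eq:drift}, this has conditional probability at most $2e^{-\theta N}$ in each round.

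Let $Y_j=|\eta_{jT}|$ before escape, and $Y_j=0$ from escape onward. Then $\E Y_{j+1}\leq\E Y_j/2+\omega$, so $\E Y_j\leq3\omega$ for $j\geq j_0=\lceil\log_2N\rceil$. For these $j$ we have $\Prob(Y_j>\omega^2)\leq3/\omega$, and hence
\[
\Prob(Y_{j+1}>0)\leq\Prob(Y_j>0)-q\big(\Prob(Y_j>0)-3/\omega\big).
\]
It follows that $\Prob(Y_{2j_0}>0)\leq3/\omega+(1-q)^{j_0}=o(1)$. Together with the bound on escape, this proves extinction in logarithmic time. The estimate is uniform in the initial set, so by the Markov property the expected number of rounds until extinction or escape is $O(\log N)$. Fixation requires escape, and so its probability is at most $Ce^{-\theta N}\log N$. Decreasing $\theta$ gives the claim.

\paragraph{Part (b).} Let $\omega\to\infty$ with $\omega\leq\min\{a_N/2,\log N\}$, and assume again that $\Omega\leq\omega$. Put $\varepsilon_2=e^{-T}\varepsilon_1/2$. If $2\omega\leq|A|\leq\varepsilon_1N$, then Eqs.~\ref{eq:conc} and~\ref{eq:drift} and Chebyshev's inequality show that the number of adopters fails to double in a round with probability at most $C/|A|$. Summing over successive doublings, it is at least $\varepsilon_2N$ after at most $\lceil\log_2N\rceil$ rounds, except with probability $2C/|A|$.

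Every set with $|A|\geq\varepsilon_2N$ has $\psi_T(A)\geq2\varepsilon_2N$. For $|A|\leq\varepsilon_1N$ this follows from Eq.~\ref{eq:drift}. For larger sets it follows because each individual makes no revision in a round with probability $e^{-T}$. By Eq.~\ref{eq:conc}, a round that starts with at least $\varepsilon_2N$ adopters also ends with that many, except with exponentially small probability. With a similar exception, at least $\varepsilon N$ adopters make no revision during the round, where $\varepsilon=e^{-T}\varepsilon_2/2$. A union bound over $e^{\theta N}$ rounds, with $\theta$ small, and the same argument for $Y$ prove the first claim.

For a single mutant, take $\omega$ to be a constant with $\Prob(\Omega\leq\omega)\geq1/2$. Take a constant $M\geq2\omega$ with $2C/M\leq1/2$. The mutant reaches size $M$ in one round with probability at least $q_M$, and the preceding argument then applies. \qed

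\subsection{Proof of Theorem~\ref{thm:enc}}

Let $\Phi_x\leq1/2$ be the flip rate of $x$ when $s=0$. The actual rate $\lambda_x$ lies between $(1-\delta)\Phi_x$ and $(1+\delta)\Phi_x$, where $\delta=s\|D\|/2\leq\kappa/8$. Applying Section~\ref{sec:gates} of the Methods to each sample, with weight $1/n$ per partner, generates the neutral process by monotone self-dual gates. At each individual, unanimity gates whose $n$ partners are all random encounters occur at total rate $\kappa$.

Define a comparison process in three steps. Speed up all neutral gates by the factor $1+\delta$. Remove those unanimity gates at rate $\kappa$. Add gates that copy a uniformly random individual, at rate $\kappa/2$. The resulting flip rates are
\[
\tilde\lambda_x=(1+\delta)\Phi_x-\kappa u^n+\kappa u/2,
\]
where $u$ is the population frequency of the type opposite to that of $x$. Let $\phi(A)$ be the fixation probability of $X$ in this process. Its gates are monotone and self-dual. By Eq.~\ref{eq:disjoint}, two disjoint sets cannot both fix, and their union fixes if either does. Thus
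\begin{equation}\label{eq:super}
\phi(A\cup\{x\})-\phi(A)\geq\phi(\{x\})\qquad(x\notin A).
\end{equation}
The added copy gates ensure that $\Sigma=\sum_x\phi(\{x\})$ is positive.

Suppose that $q=|A|/N\leq1/(4n)$. Then
\begin{align*}
\tilde\lambda_x-\lambda_x&\geq\kappa(q/2-q^n)\geq\kappa q/4 &&\text{for }x\notin A,\\
\lambda_x-\tilde\lambda_x&\geq-\delta+\kappa\left((1-q)^n-1/2\right)\geq\kappa/8\geq\kappa q/4&&\text{for }x\in A .
\end{align*}
The function $\phi$ has zero drift under the comparison process. By Eq.~\ref{eq:super}, its drift under the actual process is therefore at most $-\kappa\Sigma|A|/(4N)$. For a uniformly placed mutant, $\phi$ initially has mean $\Sigma/N$. Let $\tau$ be the first time that $|\eta_t|>N/(4n)$. Since $\phi\geq0$, Dynkin's formula gives
\[
\E\int_0^\tau|\eta_t|\,dt\leq4/\kappa .
\]
We may assume $N\geq8n$, since otherwise the theorem is trivial. Fixation then requires at least $N/(16n)$ upward steps, made by time $\tau$, from states with $N/(8n)\leq|\eta_t|\leq N/(4n)$. In these states the total flip rate is at most $N\leq8n|\eta_t|$, so the expected number of such steps is at most $32n/\kappa$. Markov's inequality gives the bound $512n^2/(\kappa N)$. \qed

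\begin{thebibliography}{99}
\small
\bibitem{CP} Chiba-Okabe, H. and Plotkin, J. B. Social learning with complex contagion. arXiv:2406.14922 (2024).
\bibitem{Morris} Morris, S. Contagion. \emph{Review of Economic Studies} 67 (2000), 57--78.
\bibitem{CM} Centola, D. and Macy, M. Complex contagions and the weakness of long ties. \emph{American Journal of Sociology} 113 (2007), 702--734.
\bibitem{MS} Montanari, A. and Saberi, A. The spread of innovations in social networks. \emph{Proceedings of the National Academy of Sciences} 107 (2010), 20196--20201.
\bibitem{EMRS} Eckles, D., Mossel, E., Rahimian, M. A. and Sen, S. Long ties accelerate noisy threshold-based contagions. arXiv:1810.03579.
\bibitem{Allen} Allen, B. et al. Evolutionary dynamics on any population structure. \emph{Nature} 544 (2017), 227--230.
\bibitem{Moretti} Moretti, P., Liu, S., Castellano, C. and Pastor-Satorras, R. Mean-field analysis of the $q$-voter model on networks. arXiv:1301.7563 (2013).
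\bibitem{KD} Kates-Harbeck, J. and Desai, M. M. Social network structure and the spread of complex contagions from a population genetics perspective. arXiv:2208.02864 (2022).
\bibitem{Sheng} Sheng, A., McAvoy, A., Tian, Y., Zhang, S., Fontan, A. and Plotkin, J. B. Hyperedge approximation for stochastic processes on higher-order networks. arXiv:2605.23444 (2026).
\bibitem{ASD} Agarwal, P., Simper, M. and Durrett, R. The $q$-voter model on the torus. \emph{Electronic Journal of Probability} 26 (2021), 1--33.
\bibitem{CoxP} Cox, J. T. and Perkins, E. A complete convergence theorem for the $q$-voter model and other voter model perturbations in two dimensions. \emph{Electronic Journal of Probability} 30 (2025), article 9.
\bibitem{CER} Cooper, C., Els\"asser, R. and Radzik, T. The power of two choices in distributed voting. In \emph{Proceedings of ICALP} (2014).
\bibitem{Mossel} Mossel, E. Consensus times for monotone aggregation dynamics. arXiv:2609.04468 (2026).
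\bibitem{Wormald} Wormald, N. C. Models of random regular graphs. In \emph{Surveys in Combinatorics}. Cambridge University Press, 1999, 239--298.
\bibitem{Gray} Gray, L. Duality for general attractive spin systems with applications in one dimension. \emph{Annals of Probability} 14 (1986), 371--396.
\bibitem{SS} Sturm, A. and Swart, J. M. Pathwise duals of monotone and additive Markov processes. \emph{Journal of Theoretical Probability} 31 (2018), 932--983.
\bibitem{MNT} Mossel, E., Neeman, J. and Tamuz, O. Majority dynamics and aggregation of information in social networks. \emph{Autonomous Agents and Multi-Agent Systems} 28 (2014), 408--429.
\bibitem{EKR} Erd\H{o}s, P., Ko, C. and Rado, R. Intersection theorems for systems of finite sets. \emph{Quarterly Journal of Mathematics} 12 (1961), 313--320.
\bibitem{DF} Dinur, I. and Friedgut, E. Intersecting families are essentially contained in juntas. \emph{Combinatorics, Probability and Computing} 18 (2009), 107--122.
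\bibitem{Griffeath} Griffeath, D. \emph{Additive and Cancellative Interacting Particle Systems}. Springer, 1979.
\bibitem{vdG} van de Geer, S. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. \emph{Annals of Statistics} 23 (1995), 1779--1801.
\end{thebibliography}

\end{document}
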